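# Off-Policy Confidence Interval Estimation under Confounders with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door adjustment yields confidence intervals for a policy's value in a confounded Markov decision process, provided that the unmeasured confounders are drawn afresh at every step. We remove this requirement. The hidden process may be nonstationary, non-mixing and of any dimension, and we use no proxies, rank conditions or function approximation. Under mediator overlap and coverage of the latent state, we show that $H^{\Theta(\log(1/\delta))}$ trajectories are necessary and sufficient for a confidence interval of length $\delta$, where $H$ is the effective horizon. The cost of any fixed accuracy is therefore polynomial in the horizon. It becomes exponential if the mediator is noiseless, or if only the target policy is covered. The main step is a dimension-free inequality showing that coverage makes the value analytic in the policy, on a complex domain that does not shrink with the horizon. The results also apply to unconfounded partially observable processes.

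*Keywords:* Off-Policy Evaluation; Front-Door Adjustment; Persistent Confounders; Curse of Horizon; Minimax Rates; Analytic Continuation.

## 1 Introduction

Off-policy evaluation (OPE) estimates the long-term reward of a target policy from trajectories generated by a behavior policy. In observational data, the behavior policy often reacts to variables that were never recorded. Shi et al. (2022) showed that mediators can overcome this problem. If the action affects the system only through an observed, unconfounded mediator, they obtain an efficient estimator and a root-$N$ confidence interval (CI) from $N$ trajectories.

Their method requires the confounders to be *memoryless*: given the current state, the current confounder is independent of the past. Weather, local events and a patient's attitude to treatment, which are their motivating confounders, all persist over time. Once the confounder depends on its own past, the observed process need not be Markov of any order, and the Bellman equations behind their estimator fail. They leave this case open in their Appendix A.1.

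The obstacle is the curse of horizon. Cumulative importance weighting still identifies the value, but its variance grows exponentially with the horizon. In an unrestricted non-Markov model the efficiency bound suffers in the same way (Kallus and Uehara, 2022). Existing work avoids this through one of three kinds of assumption.

* **The observations reveal the hidden state.** This is expressed through proxy, rank or outcome-revealing conditions (Tennenholtz et al., 2020; Uehara et al., 2023; Zhang and Jiang, 2024, 2025). Under history-dependent logging, even multi-step revealing can be insufficient (Jajoo, 2026; Luo et al., 2026).
* **The system mixes.** Hu and Wager (2023) obtain an error rate whose exponent is of order $1/t_0$, where $t_0$ is the mixing time. The sample size is then exponential in $t_0$.
* **The confounder has a special form.** Kausik et al. (2022) treat confounders that are constant along a trajectory. For general confounders with memory, they show that fitted Q-evaluation can fail even with bounded concentrability and infinite data.

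We show that none of these is needed. It suffices that the mediator is noisy and that the behavior policy covers the latent state. Both conditions follow from the positivity conditions of Shi et al. (2022) when the confounders are memoryless. Our contributions are as follows, with $H=1/(1-\gamma)$ for discount factor $\gamma$.

1. Along the segment from the behavior policy to the target policy, the value extends to a bounded analytic function on a complex neighborhood. The neighborhood depends on neither the horizon nor the hidden process (Theorem 2).
2. We construct an explicit estimator and a CI that is valid in finite samples. It reaches length $\delta$ with $H^{O(\log(1/\delta))}$ trajectories (Theorem 3).
3. This order is optimal (Theorem 4). The minimax length decays in $N$ with an exponent of order $1/\log H$, whereas truncated importance weighting gives an exponent of order $1/H$. When the action has a weak effect on the mediator, we determine the limiting exponent exactly.
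4. Without mediator noise, or with coverage of the target policy only, the sample size must be exponential in $H$ (Theorem 5).

The mediator thus has a second role besides removing confounding. It turns every target policy, including a deterministic one, into a soft intervention, and soft interventions can be reached by analytic continuation.

Several ingredients have precedents. Expansions of the value in products of centered importance ratios appear in Tang et al. (2020), who prove convergence for policies within distance $(1-\gamma)/\gamma$ of the behavior policy. Farias et al. (2022) develop related expansions for mixing chains, and Lai and Wager (2026) study the first derivative without a Markov assumption. The closest analogues of our inequality are the length-free bounds for regular branching programs of Braverman et al. (2014) and Reingold et al. (2013), which rely on finite width and regularity. Re-expanding a power series through a conformal map is classical; see Barvinok (2016) for algorithmic uses. To our knowledge, it is new that coverage implies horizon-free analyticity, and so are the minimax rates that follow.

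Section 2 describes the model. Section 3 constructs the CI, Section 4 states its guarantees and the lower bounds, and Section 5 discusses limitations. Appendix A contains extensions and Appendix B the proofs.

## 2 Preliminaries

### 2.1 Data Generating Process

At time $t$ we observe a state $S_t$, an action $A_t$, a mediator $M_t$ and a reward $R_t\in[-1,1]$. Actions and mediators take finitely many values. The observed state is a function of a *latent state* $X_t$, which lies in an arbitrary standard Borel space.

**Assumption 1 (Front door).** $X_0\sim\nu$, and conditionally on everything generated earlier,
$$A_t\sim p_a(\cdot\mid X_t),\qquad M_t\sim p_m(\cdot\mid A_t,S_t),\qquad (R_t,X_{t+1})\sim p(\cdot\mid X_t,M_t).$$

The latent state may contain the time index and the whole path of the confounders. Assumption 1 therefore places no restriction on their memory or stationarity. The latent space, $\nu$, $p_a$ and $p$ are unknown.

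A target policy $\pi$ replaces $p_a(\cdot\mid X_t)$ by $\pi(\cdot\mid S_t)$. It induces the mediator law
$$q(m\mid s)=\sum_a\pi(a\mid s)\,p_m(m\mid a,s).$$

**Assumption 2 (Mediator overlap).** For some $0<\varepsilon<1$ and all $m,a,s$,
$$(1-\varepsilon)\,p_m(m\mid a,s)\le q(m\mid s)\le (1-\varepsilon)^{-1}p_m(m\mid a,s).$$

If $p_m\ge 1-\varepsilon$, this holds for every $\pi$. The constant $\varepsilon$ need not be small. It is small when the action has a weak effect on the mediator.

A *mediator policy* is a kernel $\mu(m\mid x)$ used to draw $M_t$ from $X_t$. Its discounted occupancy measure is
$$d_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\mu(X_t\in\cdot).$$
The data correspond to $b(m\mid x)=\sum_a p_a(a\mid x)p_m(m\mid a,s)$, where $s$ is the observed part of $x$.

**Assumption 3 (Coverage).** For some $C\ge1$, we have $d_\mu\le C\,d_b$ for every mediator policy $\mu$.

This is the usual all-policy concentrability condition (Munos, 2003; Chen and Jiang, 2019), imposed on the latent state. We give three examples.

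*Memoryless confounders.* Take $X_t=(S_t,U_t)$, with $U_t$ drawn afresh given $S_t$. Assumption 3 holds if the observed state is stationary and each of its values has probability at least $1/C$. This is the setting of Shi et al. (2022).

*Exogenous confounders with arbitrary memory.* Let $U=(U_0,U_1,\dots)$ have any joint law, and take $X_t=(t,U,S_t)$. Policies do not change the law of $U$. Hence Assumption 3 holds whenever
$$\mathbb P(S_t=s\mid U)\ge 1/C\quad\text{for all }t,s.\tag{1}$$
For instance, suppose (1) holds at $t=0$. At each step, with a probability that depends arbitrarily on $(t,U)$, let the state be redrawn from a kernel whose entries are at least $1/C$. Otherwise let it stay unchanged. Then (1) holds by induction, although the mixing time may be infinite.

*Unconfounded partially observable processes.* Let $M_t$ be the actual decision and let $A_t\in\{0,1\}$ be a label, equal to $0$ in the data and $1$ under $\pi$. Then $p_m(\cdot\mid0,s)$ and $p_m(\cdot\mid1,s)$ are the behavior and target policies. Assumption 2 says that their ratio is bounded above and below. Here the decisions may affect the hidden variables.

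### 2.2 Problem Formulation

We observe $N$ independent trajectories $\{(S_{i,t},A_{i,t},M_{i,t},R_{i,t})\}_{0\le t<T}$. For $0<\gamma<1$, the estimand is the normalized value
$$\eta^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi R_t\in[-1,1].$$
A CI is *honest* over a class of models if it covers $\eta^\pi$ with probability at least $1-\alpha$ under every model in the class. We fix $0<\alpha\le1/8$.

The following constants depend only on $\varepsilon$ and $C$:
$$h=\frac{1-\varepsilon}{\varepsilon},\qquad v=\frac{\varepsilon^2}{1-\varepsilon},\qquad \Lambda=3+\frac2h,$$
$$B=\begin{cases}8C^2/h,& h\ge 8C^2,\\[2pt] (2C/h)\,\Lambda^{2C(\Lambda-1)},&\text{otherwise,}\end{cases}\qquad \kappa=\log\Big\{1+\frac1{2(e^{4B}-1)}\Big\}.\tag{2}$$

## 3 Off-Policy Confidence Interval Estimation

We first identify the value and explain why the identifying formula is unsuitable for estimation. We then state the analyticity theorem and derive the estimator from it.

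### 3.1 Identification of $\eta^\pi$

Following Fulcher et al. (2020) and Shi et al. (2022), define $\rho(m,a,s)=q(m\mid s)/p_m(m\mid a,s)$, with $0/0=1$. Let $\xi_t=\rho(M_t,A_t,S_t)-1$. For $\lambda\in[0,1]$, let $F(\lambda)$ be the normalized value of the mediator policy $b+\lambda(q-b)$. Unmarked expectations refer to the law of the data.

**Theorem 1 (Identification).** *Under Assumptions 1 and 2, $\eta^\pi=F(1)$, and for $\lambda\in[0,1]$,*
$$F(\lambda)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\Big\{R_t\prod_{s=0}^t(1+\lambda\xi_s)\Big\}.\tag{3}$$

This is the standard sequential change of measure (Robins, 1986), applied to the mediator.

### 3.2 The Challenge with Persistent Confounders

At $\lambda=1$, the product in (3) can have second moment exponential in $t$. In a Markov model one would replace it by a marginal density ratio of the state. Here that ratio is a function of $X_t$, which is not observed.

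The derivatives of $F$ at zero are much easier to estimate. Let $e_{j,t}$ be the elementary symmetric polynomial of degree $j$ in $\xi_0,\dots,\xi_t$. It satisfies $e_{0,t}=1$ for $t\ge-1$ and, for $j\ge1$,
$$e_{j,-1}=0,\qquad e_{j,t}=e_{j,t-1}+\xi_t\,e_{j-1,t-1}.\tag{4}$$
Since $|\xi_t|\le1/h$, the expansion of (3) in powers of $\lambda$ converges absolutely for small $\lambda$. Its coefficients are
$$\theta_j=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E(R_t\,e_{j,t}).$$
The sample version of $\theta_j$ has variance at most $(vH)^j/N$, which is polynomial in $H$ for fixed $j$. The question is how many coefficients are needed to approximate $F(1)$.

### 3.3 Analyticity of the Value

**Theorem 2 (Horizon-free analyticity).** *Under Assumptions 1–3, $F$ extends to an analytic function on*
$$\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<1/(2B)\},$$
*and $|F|\le 3C$ on $\mathcal D$.*

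Neither the domain nor the bound involves $\gamma$, the latent space or a mixing time. The idea is that a system whose value is very sensitive to the mediator can be steered so as to concentrate its occupancy measure, and coverage forbids such concentration. Lemma 1 in Appendix B.2 makes this precise.

### 3.4 Our Proposal

Theorem 2 does not guarantee that the Taylor series at zero converges at one, so we taper it. Let $L_1,L_2,\dots$ be independent with the logarithmic distribution
$$\mathbb P(L_1=l)=\frac{(1-e^{-4B})^l}{4B\,l},\qquad l\ge1.$$
For an order $k\ge0$, define the deterministic weights
$$w_j=\mathbb P(L_1+\dots+L_j\le k)\in[0,1],\qquad 0\le j\le k.\tag{5}$$

Let $\widehat\rho$ be an estimate of $\rho$ from an independent sample, and let $\Delta$ be a bound on $\sup|\widehat\rho-\rho|$. If $p_m$ is known, take $\widehat\rho=\rho$ and $\Delta=0$. Put $g=\sqrt{vH}$, $\sigma_k(x)=\sum_{j=0}^kx^j$, and
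$$\mathcal E=\frac{3Ce^{-\kappa k}}{e^\kappa-1}+\big(N^{-1/2}+\gamma^{T/2}\big)\sigma_k(g)+\big\{\sigma_k(g+2H\Delta)-\sigma_k(g)\big\}.\tag{6}$$

**Algorithm 1.**

1. For each trajectory $i$, compute $\widehat e_{i,j,t}$ for $j\le k$ and $t<T$ from (4), with $\widehat\rho$ in place of $\rho$.
2. Compute
$$\widehat\eta=\frac{1-\gamma}{N}\sum_{i=1}^N\sum_{t=0}^{T-1}\gamma^tR_{i,t}\sum_{j=0}^kw_j\,\widehat e_{i,j,t}.$$
3. Report $[\widehat\eta-\alpha^{-1/2}\mathcal E,\ \widehat\eta+\alpha^{-1/2}\mathcal E]$.

Given the weights, this takes $O(NTk)$ operations. The only nuisance function is $p_m$.

## 4 Statistical Guarantees

**Theorem 3 (Validity).** *Suppose Assumptions 1–3 hold and $\widehat\rho$ is a fixed function with $\sup|\widehat\rho-\rho|\le\Delta$. Then for all $N$, $T$ and $k$,*
$$\mathbb E(\widehat\eta-\eta^\pi)^2\le\mathcal E^2.$$
*Consequently the CI in Algorithm 1 has coverage at least $1-\alpha$.*

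If the bound on $\widehat\rho$ fails with probability at most $\alpha'$, the coverage is at least $1-\alpha-\alpha'$. Suppose the observed state space is finite, and both $p_m$ and the law of $(S_0,A_0)$ are bounded away from zero. Then empirical frequencies from a held-out half of the sample give $\Delta=O(N^{-1/2})$, by Hoeffding's inequality.

Write $\log_+x=\max(\log x,0)$.

**Corollary 1 (Rates).** *Suppose in addition that $H\ge2$, $T\ge H\log N$ and $\Delta\le c_0N^{-1/2}$.*

*(a) There is $c=c(\varepsilon,C,c_0)$ such that, for each $\delta\le1/2$, a suitable $k$ gives $\mathcal E\le\delta$ whenever $N\ge H^{c\log(1/\delta)}$.*

*(b) For fixed $H$, a suitable $k$ gives $\mathcal E=O(N^{-\beta_0}\log^2N)$, where*
$$\beta_0=\frac{\kappa}{2\kappa+\log_+(vH)}.$$

We next turn to lower bounds. They use actions and mediators in $\{-1,1\}$, the target policy that always plays $1$, and
$$p_m(m\mid a,s)=\frac{1+\tau am}2,\qquad \tau=\frac{\varepsilon}{2-\varepsilon}.\tag{7}$$
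Assumption 2 holds because $(1-\tau)/(1+\tau)=1-\varepsilon$. The analyst may know $p_m$ and observe infinitely long trajectories.

**Theorem 4 (Optimality).** *Consider (7) with a binary observed state. Let $L\ge2$ be an integer and $k=\lceil\log(5N)/\log L\rceil$. Take any CI that is honest over the exogenous-confounder models satisfying (1) with $C=2$.*

*(a) Its expected length is at least $(\tau\gamma^L)^k/2$ under some model in this class.*

*(b) Its expected length is at least $(1-\gamma)(\tau\gamma^L)^k/2$ under an unconfounded Markov decision process whose observations are i.i.d. over time.*

Part (b) bears on the suggestion of Shi et al. (2022, Appendix A.1) to choose a method after testing the Markov property. When $H$ is large, no such procedure can be honest under persistent confounding and also have root-$N$ expected length at every Markov model.

Let $\ell_N$ be the smallest worst-case expected length of a CI that is honest under Assumptions 1 and 3, with $p_m$ known and $T=\infty$. We maximize this quantity over all observed spaces and all pairs $(p_m,\pi)$ satisfying Assumption 2.

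**Corollary 2 (Minimax length).** *Let $C\ge2$ and $H\ge2$.*

*(a) There are $c_1,c_2,\delta_0>0$, depending only on $(\varepsilon,C,\alpha)$, such that for all $\delta\le\delta_0$,*
$$H^{c_1\log(1/\delta)}\le\min\{N:\ell_N\le\delta\}\le H^{c_2\log(1/\delta)}.$$

*(b) Every limit point $\beta$ of $-\log\ell_N/\log N$ satisfies*
$$\frac{\kappa}{2\kappa+\log_+(vH)}\le\beta\le\frac{\log(8/\varepsilon)}{\log\lfloor H\rfloor}.$$
*For fixed $\varepsilon$ and $C$, both sides are of order $1/\log H$.*

*(c) If $C$ is fixed and $\varepsilon=H^{-c}$ with $0<c<1/2$, both sides converge to $c$ as $H\to\infty$.*

In regime (c), the minimax exponent stays bounded away from zero as the horizon grows. The exponent of truncated importance weighting is of order $1/(\varepsilon^2H)$, which tends to zero.

The last theorem shows that the natural relaxations of Assumptions 2 and 3 bring back the curse of horizon. Jia et al. (2024) prove a related exponential lower bound for deterministic policies under function approximation.

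**Theorem 5 (Necessity).** *Let the actions in the data be independent and uniform, and let $N\ge2$.*

*(a) Suppose $M_t=A_t$. Any CI that is honest under Assumptions 1 and 3 with $C=2$ has worst-case expected length at least $\gamma^{2\lceil\log_2(5N)\rceil}/2$.*

*(b) Suppose (7) holds, and replace Assumption 3 by $d_b/3\le d_q\le3d_b$. Any honest CI over this class, with the circle as observed state space, has worst-case expected length at least $\tau\gamma^{\lceil8\tau^{-2}\log N\rceil}/32$.*

In both cases, a sufficiently small constant length requires $N\ge e^{cH}$ for some $c>0$ and all large $H$.

## 5 Discussion

We have determined how the sample size depends on the horizon and the accuracy, but not how it depends on $C$. When $h\ge8C^2$, the constant $B$ is at most one. In general our $\kappa$ can be doubly exponentially small in $C$, and we do not claim that this is sharp.

The CI needs an upper bound on $C$. Since $C$ concerns hidden variables, it is best treated as a sensitivity parameter. The interval is also conservative, because it relies on Chebyshev's inequality and worst-case moments. We have not studied its numerical performance.

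Finally, Assumption 1 requires the mediator to be unconfounded given the observed state and action. Our results relax the memory of the confounders and leave this identifying condition in place.

## Appendix A Further Discussions

In this appendix $p_m$ is known.

### A.1 Multiple Target Policies

Let $\Pi$ be a finite class of policies that satisfy Assumption 2 with a common $\varepsilon$. Split the data into $O(\log(|\Pi|/\alpha))$ groups, each large enough that $\mathcal E\le\delta/4$. By Theorem 3, each group's estimate is within $\delta/2$ of the truth with probability at least $3/4$. By Hoeffding's inequality and a union bound, the medians over groups are within $\delta/2$ for all $\pi\in\Pi$ with probability at least $1-\alpha$.

Maximizing the median therefore selects a policy within $\delta$ of the best in $\Pi$, using $H^{O(\log(1/\delta))}\log(|\Pi|/\alpha)$ trajectories.

### A.2 Average Reward

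Hu and Wager (2023) estimate the long-run average reward $\eta_\infty$ of a partially observable process with mixing time $t_0$. Their minimax exponent for the root mean squared error is $1/(2+\zeta_\pi t_0)$, where $e^{\zeta_\pi}$ bounds the importance ratio. Adding two-sided overlap and coverage improves its order from $1/t_0$ to $1/\log t_0$.

**Corollary 3.** *Suppose Assumptions 1–3 hold with the time index included in $X_t$, and $|\mathbb E^\pi R_t-\eta_\infty|\le2e^{-t/t_0}$ for all $t$. Put $\Gamma=\max\{1,v(\kappa t_0+2)\}$. Then $\eta_\infty$ can be estimated from $N$ trajectories of length $O(\log N)$ with root mean squared error*
$$O\Big(N^{-\kappa/(2\kappa+1+\log\Gamma)}\sqrt{\log N}\Big).$$

## Appendix B Technical Definitions and Proofs

All functions on the latent space below are real, bounded and measurable. For a measure $d$ we write $d(f)=\int f\,\mathrm dd$. Define
$$Pf(x)=\gamma\sum_mb(m\mid x)\,\mathbb E\{f(X_1)\mid X_0=x,M_0=m\},$$
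$$Df(x)=\gamma\sum_m\{q(m\mid s)-b(m\mid x)\}\,\mathbb E\{f(X_1)\mid X_0=x,M_0=m\}.$$

A *control* is a measurable function $u(x)$ with values in $[-h,1+h]$. Assumption 2 gives $-\varepsilon b\le q-b\le b/h$, and $1+h=1/\varepsilon$. Hence $b+u(q-b)$ is a mediator policy, and $P+uD$ is $\gamma$ times its transition operator.

Write $d_u$ for the occupancy measure of this policy. Thus $d_0=d_b$, and $d_u\le Cd_0$ by Assumption 3. Put $\|f\|_1=d_0(|f|)$. For a constant $\lambda\in[0,1]$, put $G_\lambda=(I-P-\lambda D)^{-1}$.

Since $d_u=(1-\gamma)\nu(I-P-uD)^{-1}$, every function $V$ and control $u$ satisfy
$$(1-\gamma)\,\nu(V)=d_u(V-PV-uDV).\tag{8}$$
This is the identity behind the performance difference lemma of Kakade and Langford (2002). Also, any two occupancy measures have densities in $[0,C]$ with respect to $d_0$, so
$$|d_u(f)-d_{u'}(f)|\le C\|f\|_1.\tag{9}$$

### B.1 Proof of Theorem 1

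We have
$$\{1+\lambda(\rho-1)\}\,p_m=(1-\lambda)p_m+\lambda q.$$
So the product in (3) is the likelihood ratio, up to time $t$, of the process that draws each mediator from the right-hand side and leaves all other kernels unchanged.

By Assumption 1, the law of $(R_t,X_{t+1})$ given $(X_t,A_t,M_t)$ and the past depends only on $(X_t,M_t)$. Averaging over $A_t$ shows that, in the modified process, $(X_t,M_t,R_t)$ follows the mediator policy $(1-\lambda)b+\lambda q$. This proves (3). Averaging over $A_t$ under $\pi$ gives the mediator policy $q$, so $\eta^\pi=F(1)$. ∎

### B.2 Proof of Theorem 2

The proof rests on the following inequality.

**Lemma 1.** *For every $\lambda\in[0,1]$ and every $f$,*
$$\|DG_\lambda f\|_1\le B\|f\|_1.$$

*Proof.* Let $V=G_\lambda f$ and $\psi=DV$. Then
$$V-PV-uDV=f-(u-\lambda)\psi.\tag{10}$$

**Part 1: the general bound.** Let $W$ be the bounded solution of
$$W=|\psi|+PW+\tfrac h2|DW|.$$
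It exists because the right-hand side equals $|\psi|+\max_\pm(P\pm\frac h2D)W$, which is a $\gamma$-contraction in the supremum norm. Put $\zeta=DW$.

Applying (8) to $W$ with $u=0$, and to $V$ with $u=\lambda$, gives
$$(1-\gamma)\nu(W)=\|\psi\|_1+\tfrac h2\|\zeta\|_1,\qquad(1-\gamma)\nu(V)=d_\lambda(f).$$
Now let $K\ge2/h$, and apply (8) to $W+KV$ with an arbitrary control $u$. By (10) and (9),
$$\|\psi\|_1+\tfrac h2\|\zeta\|_1=K\{d_u(f)-d_\lambda(f)\}+d_u(\phi)\le CK\|f\|_1+d_u(\phi),\tag{11}$$
where
$$\phi=|\psi|+\tfrac h2|\zeta|-u\zeta-K(u-\lambda)\psi.$$

We choose $u$ to exploit the larger of $K|\psi|$ and $|\zeta|$. Note that $|\psi|\le\frac h2K|\psi|$.

* Where $K|\psi|\ge|\zeta|$, set $u=\lambda+h\operatorname{sign}\psi$. Then $|u|\le1+h$, and
$$\phi\le(1+\tfrac{3h}2)|\zeta|-\tfrac h2K|\psi|.$$
* Where $K|\psi|<|\zeta|$, set $u=h\operatorname{sign}\zeta$. Then $|u-\lambda|\le1+h$, and
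$$\phi\le(1+\tfrac{3h}2)K|\psi|-\tfrac h2|\zeta|.$$

This $u$ is a control. Since $1+3h/2=h\Lambda/2$, in both cases
$$\phi\le\tfrac h2\big\{\Lambda\min(K|\psi|,|\zeta|)-\max(K|\psi|,|\zeta|)\big\}\le\tfrac h2(\Lambda-1)\,|\zeta|\,\mathbf 1_{E_K},$$
where $E_K=\{|\zeta|/\Lambda<K|\psi|<\Lambda|\zeta|\}$.

Let $n=\lceil C(\Lambda-1)\rceil$ and $K_j=(2/h)\Lambda^{2j}$ for $0\le j<n$. The sets $E_{K_j}$ are disjoint. Hence for some $j$,
$$d_0(|\zeta|\mathbf 1_{E_{K_j}})\le\|\zeta\|_1/n.$$
For $K=K_j$ and the corresponding control, coverage gives
$$d_u(\phi)\le\tfrac h2\,\frac{C(\Lambda-1)}n\,\|\zeta\|_1\le\tfrac h2\|\zeta\|_1.$$
This term is finite and cancels in (11). Since $j\le n-1\le C(\Lambda-1)$, we obtain
$$\|\psi\|_1\le CK_j\|f\|_1\le(2C/h)\,\Lambda^{2C(\Lambda-1)}\|f\|_1.$$

**Part 2: the case $h\ge8C^2$.** First take $\lambda=0$. Now let $W=G_0|\psi|$ and $\zeta=DW$. For real $K$, apply (8) to $W+KV$ with $u=h\operatorname{sign}(\zeta+K\psi)$. This gives
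$$\|\psi\|_1=K\{d_u(f)-d_0(f)\}+d_u\big(|\psi|-h|\zeta+K\psi|\big)\le C|K|\,\|f\|_1+C\,d_0(|\psi|\mathbf 1_{E'_K}),$$
where $E'_K=\{h|\zeta+K\psi|<|\psi|\}$.

Let $n=\lceil2C\rceil$ and $K_j=(2j-n-1)/h$ for $1\le j\le n$. These values are $2/h$ apart, so the sets $E'_{K_j}$ are disjoint. For some $j$, the last term above is therefore at most $\|\psi\|_1/2$. As $|K_j|\le2C/h$, we obtain
$$\|DG_0f\|_1\le(4C^2/h)\|f\|_1.$$

For general $\lambda$, we have $V=G_0(f+\lambda\psi)$. Hence
$$\|\psi\|_1\le(4C^2/h)(\|f\|_1+\|\psi\|_1).$$
Since $4C^2/h\le1/2$, this gives $\|\psi\|_1\le(8C^2/h)\|f\|_1$. ∎

*Proof of Theorem 2.* Let $r_\lambda=r_0+\lambda r'$ be the conditional mean reward given the latent state under $b+\lambda(q-b)$. For $\lambda\in[0,1]$ we have $|r_\lambda|\le1$, and $|r'|\le\sum_m|q-b|\le2\varepsilon$. We use only the consequences
$$\|r_\lambda\|_1\le1,\qquad\|r'\|_1\le2\varepsilon.\tag{12}$$

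We have $F(\lambda)=(1-\gamma)\nu(G_\lambda r_\lambda)$. For $\lambda\in[0,1]$ and small $|z|$, the Neumann series $G_{\lambda+z}=G_\lambda\sum_j(zDG_\lambda)^j$ converges in the supremum operator norm. So $F$ is real analytic on $[0,1]$, with local expansion
$$F(\lambda+z)=\sum_{j\ge0}z^j\Big[d_\lambda\{(DG_\lambda)^jr_\lambda\}+z\,d_\lambda\{(DG_\lambda)^jr'\}\Big].\tag{13}$$

By coverage, Lemma 1 and (12), the $j$th term has modulus at most $C(B|z|)^j(1+2\varepsilon|z|)$. Also $B\ge2/h\ge2\varepsilon$. Thus (13) converges for all complex $|z|<1/(2B)$, and its sum is bounded by $2C\cdot\frac32=3C$.

By the identity theorem, this sum agrees with $F$ on the part of $[0,1]$ inside its disc. If two such discs meet, their intersection is convex and contains a nondegenerate subinterval of $[0,1]$, so the two sums agree on it. Together they define the required function on $\mathcal D$. ∎

### B.3 Proof of Theorem 3

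We bound the bias in Part 1 and the moments in Part 2, and combine them in Part 3.

**Part 1.** Let $c=1-e^{-4B}$. The generating function of $L_1$ is
$$\varphi(z)=-\frac{\log(1-cz)}{4B},\qquad\varphi(0)=0,\quad\varphi(1)=1.$$
By (2), $e^\kappa=(1+c)/(2c)$. For $|z|\le e^\kappa$, the number $1-cz$ has positive real part and modulus in $[e^{-4B}/2,\,2]$. Therefore
$$-\frac{\log2}{4B}\le\operatorname{Re}\varphi(z)\le1+\frac{\log2}{4B},\qquad|\operatorname{Im}\varphi(z)|\le\frac{\pi}{8B}.$$
Since $(\log2)^2+\pi^2/4<4$, it follows that $\varphi(z)\in\mathcal D$.

By Theorem 2 and Cauchy's estimate, $F(\varphi(z))=\sum_lf_lz^l$ with $|f_l|\le3Ce^{-\kappa l}$. Near zero, $F(\varphi(z))=\sum_j\theta_j\varphi(z)^j$, and $\varphi^j$ is the generating function of $L_1+\dots+L_j\ge j$. Hence $\sum_{l\le k}f_l=\sum_{j\le k}w_j\theta_j$. Evaluating the full series at $z=1$ gives
$$\Big|\eta^\pi-\sum_{j=0}^kw_j\theta_j\Big|\le\sum_{l>k}|f_l|\le\frac{3Ce^{-\kappa k}}{e^\kappa-1}.\tag{14}$$

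**Part 2.** Given $(X_t,A_t)$ and the past, $\xi_t$ has mean zero and lies in $[-\varepsilon,1/h]$. Taking conditional expectations in $(\xi_t+\varepsilon)(1/h-\xi_t)\ge0$ shows that its conditional variance is at most $\varepsilon/h=v$.

For a process $Y$, define
$$\|Y\|_*^2=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb EY_t^2.$$
Let $(Y_t)_{t\ge-1}$ be adapted, with either $Y\equiv1$ or $Y_{-1}=0$. In both cases the lagged process $(Y_{t-1})_{t\ge0}$ has norm at most $\|Y\|_*$.

Orthogonality of martingale differences gives
$$\mathbb E\Big(\sum_{s\le t}\xi_sY_{s-1}\Big)^2\le v\sum_{s\le t}\mathbb EY_{s-1}^2.\tag{15}$$
Multiplying by $(1-\gamma)\gamma^t$ and summing over $t$ yields the first inequality below:
$$\Big\|\sum_{s\le t}\xi_sY_{s-1}\Big\|_*\le g\|Y\|_*,\qquad\Big\|\sum_{s\le t}|Y_{s-1}|\Big\|_*\le2H\|Y\|_*.\tag{16}$$
For the second, write the partial sums as a sum of delayed copies of $(|Y_{t-1}|)_{t\ge0}$, padded with zeros. A delay of $l$ steps multiplies the norm by $\gamma^{l/2}$, and $\sum_l\gamma^{l/2}\le2H$.

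By (4), $e_{j,t}=\sum_{s\le t}\xi_se_{j-1,s-1}$. The same identity holds for $\widehat e$ and $\widehat\xi$, where $|\widehat\xi_s-\xi_s|\le\Delta$. Induction with (16) gives
$$\|e_j\|_*\le g^j,\qquad\|\widehat e_j\|_*\le(g+2H\Delta)^j.$$
Subtracting the two identities gives
$$\|\widehat e_j-e_j\|_*\le g\|\widehat e_{j-1}-e_{j-1}\|_*+2H\Delta\|\widehat e_{j-1}\|_*.$$
A further induction yields
$$\|\widehat e_j-e_j\|_*\le(g+2H\Delta)^j-g^j.\tag{17}$$

**Part 3.** Let $\widetilde\eta$ be the estimator computed with the true $\rho$, and let $\Omega_t=\sum_{j\le k}w_je_{j,t}$. As $0\le w_j\le1$, we have $\|\Omega\|_*\le\sigma_k(g)$.

For any process $Y$, Jensen's inequality shows that $(1-\gamma)\sum_{t<T}\gamma^tR_tY_t$ has $L^2$ norm at most $\|Y\|_*$. Together with (17) and the independence of the trajectories, this gives
$$\|\widehat\eta-\widetilde\eta\|_{L^2}\le\sigma_k(g+2H\Delta)-\sigma_k(g),\qquad\|\widetilde\eta-\mathbb E\widetilde\eta\|_{L^2}\le N^{-1/2}\sigma_k(g).$$
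By the Cauchy–Schwarz inequality,
$$\Big|\mathbb E\widetilde\eta-\sum_{j\le k}w_j\theta_j\Big|\le(1-\gamma)\sum_{t\ge T}\gamma^t\,\mathbb E|\Omega_t|\le\gamma^{T/2}\sigma_k(g).$$
Adding these three bounds to (14) gives $\|\widehat\eta-\eta^\pi\|_{L^2}\le\mathcal E$. Coverage of the CI follows from Chebyshev's inequality. ∎

### B.4 Proofs of Theorems 4 and 5

We use a standard two-point argument.

**Lemma 2.** *Suppose two models have values differing by $\delta$, and their single-trajectory laws satisfy $\chi^2(\mathbb P_1\|\mathbb P_0)\le1/(5N)$. Then every CI that is honest for both has expected length at least $\delta/2$ under $\mathbb P_0$.*

*Proof.* The laws of the full sample have $\chi^2$ divergence at most $e^{1/5}-1<1/4$, and hence total variation distance at most $1/4$. Under $\mathbb P_0$, the CI therefore contains both values with probability at least $1-2\alpha-1/4\ge1/2$. ∎

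In all constructions below, the actions in the data are independent uniform signs. By (7), the mediators are i.i.d. signs, with mean $0$ in the data and mean $\tau$ under $\pi$.

**Proof of Theorem 4.**

*Part 1: the state process.* Let $n=kL$. The confounder $U$ has the following independent components:

* a uniformly random $k$-subset $J$ of $\{0,\dots,n-1\}$;
* uniform signs $Z_t$ and $Z_t'$ for $t\ge0$;
* one more uniform sign $Z^*$.

Let $Y_0$ be a uniform sign independent of $U$, and set
$$Y_{t+1}=\begin{cases}Y_t,&t\notin J,\\ M_t,&t=\min J,\\ Y_tM_t,&\text{otherwise,}\end{cases}\qquad S_t=Z_tY_t.$$
Since $Y_t=Z_tS_t$, the next state is a function of $(t,U,S_t,M_t)$, as Assumption 1 requires. In the data, $Y_t$ is uniform given $U$, so (1) holds with $C=2$.

Because of the signs $Z_t$, the observed states are i.i.d. uniform and independent of $(A,M,Y,J,Z',Z^*)$. For $t\ge n$, we have $Y_t=\prod_{j\in J}M_j$.

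*Part 2: proof of (a).* Put $R_t=0$ for $t<n$. For $t\ge n$, put $R_t=Y_t$ under $\mathbb P_1$ and $R_t=Z^*$ under $\mathbb P_0$. The two values are $\gamma^n\tau^k=(\tau\gamma^L)^k$ and $0$.

The likelihood ratio of an observed trajectory is
$$1+R_n\binom nk^{-1}\sum_{|I|=k}\prod_{j\in I}M_j,$$
where $I$ ranges over subsets of $\{0,\dots,n-1\}$. The products are orthonormal under $\mathbb P_0$. Hence
$$\chi^2(\mathbb P_1\|\mathbb P_0)=\binom nk^{-1}\le L^{-k}\le\frac1{5N}.$$
Lemma 2 proves (a).

*Part 3: proof of (b).* Keep the same $R_n$, but put $R_t=Z'_t$ for $t\ne n$. The likelihood ratio is unchanged, and the values now differ by $(1-\gamma)(\tau\gamma^L)^k$.

Under $\mathbb P_0$, all states and rewards are independent uniform signs, independent of the actions and mediators. This is the observed law of an unconfounded Markov decision process. Lemma 2 proves (b). ∎

**Proof of Theorem 5.** For (a), repeat Parts 1 and 2 above with $\tau=1$ and $L=2$.

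For (b), work on the circle $\mathbb R/8\mathbb Z$ and let $n=\lceil8\tau^{-2}\log N\rceil$. Define
$$f_1=\mathbf 1_{[-1,0)}-\mathbf 1_{[3,4)},\qquad f_2=\mathbf 1_{[\tau/2,1)}-\mathbf 1_{[4+\tau/2,5)}.$$
Let $U$ consist of independent uniform points $Z_t$ of the circle and an independent uniform sign $Z^*$. Let $Y_0$ be independent of $U$, with density $(1+f_1/2)/8$. Set $Y_{t+1}=Y_t+M_t/n$ for $t<n$, keep $Y_t$ constant afterwards, and let $S_t=Y_t+Z_t$.

Under both $b$ and $q$, the mediators are independent of $(Y_0,U)$. So the density of $S_t$ given $U$ lies in $[1/16,3/16]$ under both. With $X_t=(t,U,S_t)$, this gives $d_b/3\le d_q\le3d_b$. As before, the observed states are i.i.d. uniform and independent of $(A,M,Y,Z^*)$.

Put $R_t=0$ for $t<n$. For $t\ge n$, put $R_t=Z^*$ under $\mathbb P_0$. Under $\mathbb P_1$, put $R_t=f_2(Y_t)$ if this is nonzero, and $R_t=Z^*$ otherwise.

Let $\bar M=n^{-1}\sum_{t<n}M_t\in[-1,1]$. Since $\int f_2=0$, under $\mathbb P_1$ we have
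$$\mathbb E(R_n\mid A,M,S)=\frac1{16}\int f_1(y)f_2(y+\bar M)\,\mathrm dy=\frac{(\bar M-\tau/2)_+}8.$$
By Hoeffding's inequality,
$$\chi^2(\mathbb P_1\|\mathbb P_0)=\frac{\mathbb E(\bar M-\tau/2)_+^2}{64}\le\frac{e^{-n\tau^2/8}}{64}\le\frac1{5N}.$$
Under $\pi$, $\bar M$ has mean $\tau$. By Jensen's inequality, the value in the model $\mathbb P_1$ is at least $\gamma^n\tau/16$. The value in the model $\mathbb P_0$ is zero. Lemma 2 completes the proof. ∎

### B.5 Proofs of the Corollaries

**Corollary 1.** Put $\bar g=\max(g,1)$. The condition on $T$ gives $\gamma^{T/2}\le N^{-1/2}$. If $2H\Delta k\le1$, the mean value theorem gives
$$\sigma_k(g+2H\Delta)-\sigma_k(g)\le2ek^2H\Delta\,\bar g^k.$$
In that case,
$$\mathcal E\le\frac{3Ce^{-\kappa k}}{e^\kappa-1}+\{2(k+1)+2ec_0k^2H\}\frac{\bar g^k}{\sqrt N}.\tag{18}$$

For (a), choose $k=O(\log(1/\delta))$ so that the first term is at most $\delta/2$. We have $\bar g^2\le\max(1,v)H$ and $H\ge2$. So for $c$ large enough, $N\ge H^{c\log(1/\delta)}$ ensures both that $2H\Delta k\le1$ and that the second term is at most $\delta/2$.

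For (b), take $k=\lceil\log N/(2\kappa+2\log\bar g)\rceil$. Then $2H\Delta k\le1$ for large $N$. Moreover $e^{-\kappa k}\le N^{-\beta_0}$ and $\bar g^kN^{-1/2}\le\bar gN^{-\beta_0}$. Substituting in (18) proves the claim. ∎

**Corollary 2.** Theorem 3 with $\Delta=0$ gives $\ell_N\le2\alpha^{-1/2}\mathcal E$. Corollary 1 then yields the upper bound in (a) and the lower bound on $\beta$ in (b).

For the other directions, take $L=\lfloor H\rfloor$ in Theorem 4(a). Since $\gamma^L\ge(1-1/H)^H\ge1/4$ and $\tau\ge\varepsilon/2$,
$$\ell_N\ge\tfrac12(\varepsilon/8)^{1+\log(5N)/\log L}.$$
This gives the upper bound on $\beta$. Using $\log5\le3\log L$, it also shows that $\ell_N\le\delta$ requires
$$\log N\ge\Big\{\frac{\log(1/(2\delta))}{\log(8/\varepsilon)}-4\Big\}\log L.$$
As $\log L\ge\frac12\log H$, the lower bound in (a) follows for small $\delta$.

For (c), when $H$ is large we have $B=8C^2\varepsilon/(1-\varepsilon)$. Hence $\kappa=c\log H+O(1)$. Also $\log_+(vH)=(1-2c)\log H+O(1)$. Both bounds in (b) therefore tend to $c$. ∎

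**Corollary 3.** Fix a time $n$ and replace $R_t$ by $R_t\mathbf 1\{t=n\}/\{(1-\gamma)\gamma^n\}$. The time index is part of $X_t$ and $d_0(t=n)=(1-\gamma)\gamma^n$, so (12) still holds. The proofs of Theorem 2 and of (14) thus apply, and give
$$|\mathbb E(R_n\Omega_n)-\mathbb E^\pi R_n|\le\frac{3Ce^{-\kappa k}}{e^\kappa-1}.$$

Induction with (15) gives $\mathbb Ee_{j,n}^2\le v^j\binom{n+1}j$. Take $k\ge1$ and $n=\lceil\kappa t_0k\rceil$, so that $v(n+1)\le\Gamma k$. Then
$$\mathbb E\Omega_n^2\le(k+1)\sum_{j\le k}\frac{(\Gamma k)^j}{j!}\le(k+1)(e\Gamma)^k.$$
Also $|\mathbb E^\pi R_n-\eta_\infty|\le2e^{-\kappa k}$. The sample mean of $R_n\Omega_n$ therefore has root mean squared error
$$O\Big(e^{-\kappa k}+\sqrt{(k+1)(e\Gamma)^k/N}\Big).$$
Choosing $k=\lceil\log N/(2\kappa+1+\log\Gamma)\rceil$ proves the claim. ∎
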